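# Non-Negative Lagrangean Saddle-Points Without Assumption of a Lattice Order

Claude

*Autonomous unpublished manuscript*

1.1 In [7] Hurwicz carries Slater's saddle-point theorem [14] over to concave programs with constraints in a normed space, using no derivatives. Three spaces enter his theorem: those of the activities, the constraints and the objective. The restrictions on the first two were soon relaxed by Hurwicz and Uzawa [8]. The third is the real line. We ask which ordered linear spaces $Y$ can take its place, the multiplier then being a non-negative linear operator. A maximum will always mean a greatest element, as distinct from a Pareto-maximal one.

1.2 The theorem extends to Dedekind complete vector lattices (Zowe [17]). Taken literally, it extends essentially no further (Elster and Nehse [5]), and the same is true of the Hahn–Banach theorem (Bonnice and Silverman [1], To [16]). This excludes even the symmetric matrices, ordered as quadratic forms.

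Yet programs with matrix objectives often have a maximum for every nearby right-hand side. For instance, if $M$ is a positive definite block matrix, its Schur complement is the greatest $x$ with $M-(x\oplus0)\ge0$. For such programs a multiplier is the same thing as a supergradient of the value function, and lattice operations are not needed. By a theorem of Fel'dman [6] (see also Borwein [2]), supergradients exist whenever $Y$ is monotone complete.

We are concerned with the converse. Necessary conditions have been studied by Borwein [3] and Németh [11]. To our knowledge the converse is known for vector lattices [11], and has not been settled for general ordered spaces or for C\*-algebras.

1.3 Throughout, $Y$ is a real linear space, partially ordered by a convex cone, and *Archimedean*: if $ny\le w$ for all $n\ge1$, then $y\le0$. It is *monotone complete* if every non-empty downward directed set with a lower bound has an infimum.

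It suffices to test decreasing families indexed by ordinals. This follows by induction on cardinality, because an infinite directed set is the union of a well-ordered increasing family of directed subsets of smaller cardinality (Iwamura's lemma; see [10]).

1.4 Under differentiability the multiplier is the derivative of the value function, so multipliers add when value functions add. Our main result is that, without differentiability, multipliers can always be chosen additively *if and only if* $Y$ is monotone complete.

We then drop additivity. Mere existence of multipliers still forces monotone completeness in unital C\*-algebras, and in Banach spaces with closed normal cone which do not contain $\ell^\infty$. In general it does not. For function spaces closed under bounded monotone limits of sequences, the question turns out to be Ulam's measure problem.

The converse statements use programs over arbitrary normed constraint spaces, which may be large. We do not obtain an intrinsic description of all spaces in which multipliers merely exist.

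2\. We now state the results. By a *program* we mean data satisfying the following assumptions.

(A) $X$ is a convex subset of a real linear space.

(B) $Y$ is as in 1.3.

(C) $Z$ is a normed space, ordered by a convex cone with interior points.

(D) $f:X\to Y$ and $g:X\to Z$ are concave.

(E) For some $x_*\in X$, the point $g(x_*)$ is interior to the cone.

(F) $x_0\in X$, $g(x_0)\ge0$, and $f(x)\le f(x_0)$ whenever $x\in X$, $g(x)\ge0$.

(G) For all $z$ in some ball about $0$, the following supremum exists in $Y$:
$$v(z)=\sup\{f(x):x\in X,\ g(x)+z\ge0\}.$$

We call $v$ the *value function*, and identify value functions which agree near $0$. If $Y$ is the real line, or any Dedekind complete vector lattice, (G) is automatic. Indeed, for small $z$ the set in (G) contains $f(x_*)$, and it is bounded above by $2f(x_0)-f(x_*)$, since $(x+x_*)/2$ is feasible.

Put $\phi(x,T)=f(x)+Tg(x)$. A *multiplier* is a non-negative linear operator $T_0:Z\to Y$ such that
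$$\phi(x,T_0)\le\phi(x_0,T_0)\le\phi(x_0,T)\tag{1}$$
for all $x\in X$ and all non-negative linear $T:Z\to Y$. We say that $Y$ has the *multiplier property* if every program with objective in $Y$ has a multiplier.

<u>Theorem 1</u>. *The following are equivalent.*

(i) *$Y$ is monotone complete.*

(ii) *For each $Z$ as in (C) there is a rule $v\mapsto T_v$ such that $T_v$ is a multiplier of every program with value function $v$, and $T_{v+v'}=T_v+T_{v'}$.*

(iii) *Any four programs with the same ordered space $Z$ and with $v_1+v_2=v_3+v_4$ have multipliers satisfying $T_1+T_2=T_3+T_4$.*

A cone in a Banach space is *normal* if there is a constant $C$ such that $0\le y\le y'$ implies $\|y\|\le C\|y'\|$.

<u>Theorem 2</u>. *The multiplier property is equivalent to monotone completeness if $Y$ is*

(a) *an Archimedean vector lattice;*

(b) *a Banach space with closed normal cone and no subspace isomorphic to $\ell^\infty$; or*

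(c) *the self-adjoint part of a unital C\*-algebra.*

Case (a) is the known one, included because (c) uses it. The condition on $\ell^\infty$ in (b) holds in every separable space.

Call $Y$ a *$\sigma$-space of functions* if it is a linear space of real functions on a set, ordered pointwise, and contains the pointwise limit of each increasing sequence in $Y$ that has an upper bound in $Y$. An *Ulam measure* is a countably additive probability, defined on all subsets of some set, which vanishes on points.

<u>Theorem 3</u>. (a) *There is a Banach space, ordered by a closed normal cone with interior points, which has the multiplier property and is not monotone complete. It can be chosen so that every decreasing sequence with a lower bound has an infimum.*

(b) *The multiplier property implies monotone completeness for all $\sigma$-spaces of functions if and only if there is no Ulam measure.*

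The existence of an Ulam measure is equiconsistent with that of a measurable cardinal (Solovay [15]). The theorems themselves use only the usual axioms, including choice.

3\. <u>Value functions and sufficiency</u>.

3.1 <u>Lemma 1</u>. *The value functions are exactly the increasing concave functions from a ball about $0$ in $Z$ to $Y$. A linear operator $T$ is a multiplier if and only if*
$$v(z)\le v(0)+Tz\quad\text{for all }z\text{ near }0.\tag{2}$$

<u>Proof</u>. A value function is clearly increasing. If $g(x)+z\ge0$, $g(x')+z'\ge0$ and $0<\theta<1$, then
$$\theta f(x)+(1-\theta)f(x')\le v(\theta z+(1-\theta)z').$$
Taking the supremum over $x$, and then over $x'$, gives concavity. Conversely, an increasing concave $v$ on a ball $X$ is the value function of the program $f=v$, $g(x)=-x$, $x_0=0$.

For $T\ge0$, being a multiplier is equivalent to
$$f(x)+Tg(x)\le f(x_0)\quad\text{for all }x\in X,\tag{3}$$
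since either condition implies $Tg(x_0)=0$. If (3) holds and $g(x)+z\ge0$, then $f(x)\le v(0)+Tz$. This gives (2).

Now assume (2). Since $v$ is increasing, $T\ge0$. Given $x$, the point $x_\theta=(1-\theta)x_0+\theta x$ satisfies $g(x_\theta)\ge\theta g(x)$. Hence, for small $\theta>0$,
$$(1-\theta)f(x_0)+\theta f(x)\le v(-\theta g(x))\le f(x_0)-\theta Tg(x).$$
This is (3). ∎

Hurwicz's bound on the multiplier survives in order form. If $g(x_*)\pm z\ge0$, then (3) gives $\pm Tz\le f(x_0)-f(x_*)$.

3.2 <u>Proof that (i) implies (ii)</u>. We differentiate in successive directions. The existence of a supergradient is Fel'dman's result, and the finite-dimensional form of the procedure is Nesterov's lexicographic differentiation [12]. We use repeatedly that infima of decreasing families over a common directed set add.

Well-order a Hamel basis $(e_\alpha)_{\alpha<\eta}$ of $Z$, and define
$$p_0(z)=\inf_{t>0\text{ small}}\frac{v(0)-v(tz)}t,\qquad
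p_{\alpha+1}(z)=\inf_{t\ge0}\,[p_\alpha(z+te_\alpha)-tp_\alpha(e_\alpha)].$$
At limit ordinals put $p_\alpha=\inf_{\beta<\alpha}p_\beta$.

The first family decreases as $t\downarrow0$ and is bounded below by concavity. The second decreases as $t\uparrow\infty$ and is bounded below by $-p_\alpha(-z)$. The third is bounded below by $-p_0(-z)$. By induction, the $p_\alpha$ exist, are sublinear, decrease with $\alpha$, and depend additively on $v$.

We have $p_{\alpha+1}(\pm e_\alpha)=\pm p_\alpha(e_\alpha)$. Since $p_\eta\le p_{\alpha+1}$ is sublinear, $p_\eta(-e_\alpha)=-p_\eta(e_\alpha)$. Let $L$ be the linear operator agreeing with $p_\eta$ on the basis. Sublinearity gives $p_\eta\le L$, and then $p_\eta(z)\ge-p_\eta(-z)\ge Lz$. Thus $T_v=-p_\eta$ is linear. It is additive in $v$ and satisfies (2). ∎

Clearly (ii) implies (iii), and (iii) implies the multiplier property.

3.3 <u>Lemma 2</u>. *Let $N$ be a normed space and $w\ge0$. If $Y$ has the multiplier property, every sublinear $P:N\to Y$ with $P(x)\le\|x\|w$ has a linear minorant. If* (iii) *holds, four such operators with $P_1+P_2=P_3+P_4$ have linear minorants with $S_1+S_2=S_3+S_4$.*

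<u>Proof</u>. Order $Z=N\times\mathbb R$ by the cone $\{(x,t):t\ge\|x\|\}$. The function $v(x,t)=tw-P(x)$ is concave and increasing. By Lemma 1 and homogeneity, a multiplier $T$ satisfies $v\le T$ everywhere. Put $Sx=-T(x,0)$. Both constructions preserve the four-term relation. ∎

4\. The converse statements rest on the next lemma.

A *gap* of type $(\mu,\kappa)$, where $\mu,\kappa$ are non-zero ordinals, consists of an increasing family $a=(a_\beta)_{\beta<\mu}$ and a decreasing family $b=(b_\alpha)_{\alpha<\kappa}$ with $a_\beta\le b_\alpha$ for all indices. A point $y$ *fills* it if $a_\beta\le y\le b_\alpha$ for all indices. Gaps of the same type are added termwise.

<u>Lemma 3</u>. *If $Y$ has the multiplier property, every gap can be filled. If* (iii) *holds, four gaps of the same type with $G_1+G_2=G_3+G_4$ can be filled by points with $y_1+y_2=y_3+y_4$.*

Difference quotients in one direction record only a countable part of a gap. We therefore introduce many copies of the unknown point, so many that a linear minorant must take the same value on a large set of them.

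4.1 Let $\nu$ be an infinite cardinal and let $I=I(\kappa,\nu)$ be the set of functions from $\kappa$ to the successor cardinal $\nu^+$. For $\alpha\le\kappa$, two functions belong to the same *$\alpha$-class* if they agree below $\alpha$. Call $H\subset I$ *rich* if, for every $\alpha<\kappa$, it has infinitely many points in some $\alpha$-class.

<u>Lemma 4</u>. *Every partition of $I$ into at most $\nu$ sets has a rich member.*

<u>Proof</u>. Otherwise choose for each member $H$ an ordinal $\alpha(H)<\kappa$ such that $H$ meets every $\alpha(H)$-class in a finite set. Define $i\in I$ recursively. Given $i$ below $\alpha$, consider the functions $j$ which agree with it there and belong to some $H$ with $\alpha(H)=\alpha$. There are at most $\nu$ of them, so we can choose $i(\alpha)$ different from all their values $j(\alpha)$. The resulting $i$ belongs to no member of the partition, which is absurd. ∎

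4.2 For a finitely supported real function $x$ on $I$, and $\alpha\le\kappa$, put
$$q_\alpha(x)=\sum_{\alpha\text{-classes }C}\ \max_{i\in C}x_i^+ .$$
Each $q_\alpha$ is sublinear and increasing in $x$. Also $q_\alpha(x)$ increases with $\alpha$, and $q_\kappa(x)=\sum x_i^+$. For a decreasing family $b$ in $Y$, define
$$U_b(x)=q_0(x)b_0+\sum_{\alpha<\kappa}[q_{\alpha+1}(x)-q_\alpha(x)]\,b_\alpha.\tag{4}$$

Let $F\subset I$ be finite, with at least two points. Its *splitting levels* $\alpha_1<\dots<\alpha_r$ are the ordinals at which two of its members first differ. For $x$ supported in $F$, the number $q_\alpha(x)$ can change only on passing from some $\alpha_k$ to $\alpha_k+1$. So (4) is a finite sum, whose coefficients are non-negative and total $\sum x_i^+$. Summation by parts gives, on $\mathbb R^F$,
$$U_b=q_0\,(b_0-b_{\alpha_1})+\sum_{k<r}q_{\alpha_k+1}\,(b_{\alpha_k}-b_{\alpha_{k+1}})+q_\kappa\, b_{\alpha_r}.\tag{5}$$
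Thus $U_b$ is sublinear on $\mathbb R^F$ whenever $b_{\alpha_r}\ge0$.

If $x\le0$, then $U_b(x)=0$. If $x$ is the indicator of $n$ points of one $\alpha$-class, then $q_0(x)=q_\alpha(x)=1$ and $q_\kappa(x)=n$, so
$$U_b(x)\le b_0+(n-1)b_\alpha.\tag{6}$$

4.3 <u>Proof of Lemma 3</u>. We treat four gaps; the proof for one is the same. Subtract from each gap its own term $a_0$. This preserves the four-term relation, and all terms then lie in one order interval $[0,w]$.

Choose an infinite $\nu\ge|Y|$, and put $I=I(\kappa,\nu)$ and $J=I(\mu,\nu^{|I|})$. Let $N$ be the space of finitely supported real matrices on $I\times J$, with the $\ell^1$ norm and unit vectors $e_{ij}$. To a gap $(a,b)$ assign
$$P(x)=\sum_{j\in J}U_b(x_{\cdot j})+\sum_{i\in I}U_{-a}(-x_{i\cdot}),\tag{7}$$
where $U_{-a}$ is formed on $J$. Then $P(x)\le\|x\|w$, and $P$ depends additively on the gap.

To see that $P$ is sublinear, restrict it to matrices supported in a finite rectangle $F\times F'$, each side having at least two points. Let $m=b_\alpha$, where $\alpha$ is the last splitting level of $F$. Then
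$$P(x)=\sum_jU_{b-m}(x_{\cdot j})+\sum_iU_{m-a}(-x_{i\cdot})+\Big(\sum_{i,j}x_{ij}\Big)m.$$
The family $b-m$ vanishes at $\alpha$, and $m-a$ is decreasing and non-negative. By (5), every term is sublinear.

Lemma 2 now gives linear $S_k\le P_k$ with $S_1+S_2=S_3+S_4$. Color $(i,j)$ by the quadruple $(S_ke_{ij})_{k\le4}\in Y^4$. Each $j$ determines a coloring of $I$, and there are at most $\nu^{|I|}$ such colorings. By Lemma 4, all $j$ in some rich $H'\subset J$ determine the same one. That coloring is in turn constant on a rich $H\subset I$. Thus there are points $y_k$ with
$$S_ke_{ij}=y_k\quad\text{on }H\times H',\qquad y_1+y_2=y_3+y_4.$$

Fix $k$ and omit it from the notation. Take $j\in H'$ and $n$ points of $H$ in one $\alpha$-class. Applying $S\le P$ to the sum of the corresponding $e_{ij}$, and using (6), we get
$$n(y-b_\alpha)\le b_0-b_\alpha.$$
Since $n$ is arbitrary, $y\le b_\alpha$. Next take $i\in H$ and $n$ points of $H'$ in one $\beta$-class, and use the negative of the corresponding sum. This gives $n(a_\beta-y)\le a_\beta-a_0$, whence $a_\beta\le y$. ∎

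4.4 <u>Lemma 5</u>. *Suppose every gap can be filled. Then every lower bound of a decreasing family $(b_\alpha)_{\alpha<\kappa}$ lies below a maximal lower bound. Likewise every upper bound of an increasing family lies above a minimal upper bound.*

<u>Proof</u>. A non-empty chain of lower bounds has a well-ordered cofinal subset, which forms a gap with $b$. A point filling this gap is a lower bound of $b$ above the whole chain. Apply Zorn's lemma. The second statement follows by changing signs. ∎

4.5 <u>Proof that (iii) implies (i)</u>. By Lemmas 3 and 5, it is enough to show that two maximal lower bounds $l,l'$ of a decreasing family $b$ coincide. Regard points as constant families and consider the gaps
$$G_1=(l,\,b),\quad G_2=(l'-b,\,0),\quad G_3=(l',\,b),\quad G_4=(l-b,\,0).$$
They satisfy $G_1+G_2=G_3+G_4$, so they are filled by points with $y_1+y_2=y_3+y_4$.

Maximality gives $y_1=l$ and $y_3=l'$. Since $l'\le l'-y_2\le b_\alpha$ for all $\alpha$, it also gives $y_2=0$. In the same way $y_4=0$. Hence $l=l'$, and Theorem 1 is proved. ∎

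5\. <u>Proof of Theorem 2</u>.

Sufficiency is contained in Theorem 1. Assume that $Y$ has the multiplier property, so that Lemma 5 applies.

5.1 In a lattice, $l\vee l'$ is a lower bound whenever $l$ and $l'$ are. So the maximal lower bound is unique, which proves (a).

5.2 For (b) we use Rosenthal's theorem [13]: if a bounded operator $T:\ell^\infty\to Y$ satisfies $\inf_k\|Te_k\|>0$, then $Y$ contains an isomorphic copy of $\ell^\infty$.

Suppose some increasing sequence with an upper bound is not Cauchy. Taking differences along a subsequence, we find $d_k\ge0$ and $w$ with $\inf\|d_k\|>0$ and $\sum_{k\le n}d_k\le w$ for all $n$. For $h\in\ell^\infty$ put
$$F(h)=(\sup h)\,w-\sum_k\min(\sup h-h_k,\,2^{-k})\,d_k.$$
The series converges because the cone is normal. Its $n$th partial expression equals
$$(\sup h)\Big(w-\sum_{k\le n}d_k\Big)+\sum_{k\le n}\max(h_k,\,\sup h-2^{-k})\,d_k,$$
which is convex and increasing in $h$. Since the cone is closed, so is $F$.

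Apply Lemma 1 to $v(h)=-F(-h)$ on $Z=\ell^\infty$. We obtain a non-negative linear $T$ with $T\le F$ near $0$. It is bounded, since it maps the unit ball into $[-T1,T1]$. For small $t>0$ we have $F(-te_k)=-td_k$, so $Te_k\ge d_k$. By normality $\inf\|Te_k\|>0$, and Rosenthal's theorem gives a contradiction.

Thus all order-bounded monotone sequences are Cauchy. So are all order-bounded monotone nets, since a net which is not Cauchy contains a monotone sequence which is not Cauchy. The limit of a decreasing net is its infimum, because the cone is closed. This proves (b).

5.3 For (c), we show that *a unital C\*-algebra $\mathcal A$ in which every gap can be filled is monotone complete*. Each corner $e\mathcal Ae$, with $e$ a projection, inherits the hypothesis by compression.

a. *Let $(m_\alpha)$ be decreasing, with $em_\alpha e\ge0$ and $(1-e)m_\alpha(1-e)\ge0$. Then there is $z\in(1-e)\mathcal Ae$ with $m_\alpha\ge z+z^*$ for all $\alpha$.*

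Put $u=2e-1$. Since $m_\alpha+um_\alpha u\ge0$, the families $-um_\alpha u$ and $m_\alpha$ form a gap. If $y$ fills it, so do $-uyu$ and $(y-uyu)/2$. Take $z=(1-e)ye$.

b. *If every gap in the matrix algebra $M_2(\mathcal B)$ can be filled, then $\mathcal B$ is monotone complete.*

Let $(b_\alpha)$ decrease and be bounded below in $\mathcal B$. After a translation, $0$ is a maximal lower bound. Let $d$ be any lower bound. By step a there is $z\in\mathcal B$ with
$$n_\alpha=\begin{pmatrix}b_\alpha&b_\alpha-z\\ b_\alpha-z^*&b_\alpha-d\end{pmatrix}\ge0\quad\text{for all }\alpha.$$
These matrices decrease, so $n_\alpha^2\le Cn_\alpha$ with $C=1+\|n_0\|$. Comparing upper left entries gives
$$zz^*\le2b_\alpha^2+2(b_\alpha-z)(b_\alpha-z)^*\le2Cb_\alpha.$$
By maximality, $z=0$. Testing $n_\alpha$ on the column $(1,-1)$ now gives $d\le0$. Thus $0$ is the infimum.

c. *Let $d$ be self-adjoint, with $0<\varepsilon<\max\operatorname{sp}(d)$. Then there is a non-zero projection $p$ with $pdp\ge\varepsilon p$. Moreover $p=p\chi(d)$ for a continuous $\chi$ vanishing on $(-\infty,\varepsilon]$.*

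Choose continuous $\chi,\psi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,\varepsilon]$, $\chi\psi=\psi$ and $k=\psi(d)\ne0$. By Lemma 5, the increasing sequence $k^{1/n}$ has a minimal upper bound $p\le\chi(d)$. Since
$$0\le k(1-p)k\le k(1-k^{1/n})k\to0,$$
we have $pk=k$. Hence $k^{1/n}=pk^{1/n}p\le p^2\le p$, and minimality makes $p$ a projection. From $p\le\chi(d)\le1$ we get $p=p\chi(d)$. Therefore $pdp=p\chi(d)d\chi(d)p\ge\varepsilon p$.

d. *Every non-zero projection $p$ dominates a non-zero projection $e$ with $e\mathcal Ae$ monotone complete.*

If $p\mathcal Ap$ is commutative, take $e=p$ and argue as in 5.1. Otherwise it contains $x\ne0$ with $x^2=0$, as does every non-commutative C\*-algebra (Kaplansky; see [4, 2.12.21]). Apply step c in $p\mathcal Ap$ to $x^*x$. This gives $e\le p$ such that $ex^*xe$ is invertible in $e\mathcal Ae$ and $ex=e\chi(x^*x)x=0$.

The element $r=xe(ex^*xe)^{-1/2}$ satisfies $r^*r=e$ and $er=0$. The corner belonging to $e+rr^*$ is therefore isomorphic to $M_2(e\mathcal Ae)$, and step b applies.

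e. Now let $(b_\alpha)$ decrease and be bounded below in $\mathcal A$. After translating and scaling, $0$ is a maximal lower bound and $b_0\le1$. Suppose there is a lower bound $d\not\le0$.

By steps c and d, there are $\varepsilon>0$ and a projection $e\ne0$ with $ede\ge\varepsilon e$ and $e\mathcal Ae$ monotone complete. Let $c\ge\varepsilon e$ be the infimum of the $eb_\alpha e$ in that corner. Step a gives $z\in(1-e)\mathcal Ae$ with
$$n_\alpha=b_\alpha-c-z-z^*\ge0.$$
Put $y=c+z$. Then $0\ne y\in\mathcal Ae$ and $b_\alpha e=y+n_\alpha e$. We shall prove $yy^*\le b_\alpha$ for all $\alpha$, contradicting maximality.

The elements $k_\beta=en_\beta e$ decrease to $0$ in $e\mathcal Ae$. So do the elements $t^*k_\beta t$, for every $t\in e\mathcal Ae$. This is clear for invertible $t$. In general it follows, with $\lambda>\|t\|$, from
$$0\le t^*k_\beta t\le(t+\lambda e)^*k_\beta(t+\lambda e)+(t-\lambda e)^*k_\beta(t-\lambda e).$$

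Fix $\alpha$ and $x\in\mathcal Ae$, and take $t=y^*x$. For $\beta\ge\alpha$, the inequality $(x-t)^*b_\beta(x-t)\ge0$ gives
$$x^*b_\beta t+t^*b_\beta x\le x^*b_\alpha x+t^*t.$$
Substitute $b_\beta t=yt+n_\beta t$. For every $\delta>0$ we obtain
$$t^*t-x^*b_\alpha x\le-(x^*n_\beta t+t^*n_\beta x)\le\delta\,x^*n_0x+\delta^{-1}t^*k_\beta t.$$
All terms lie in $e\mathcal Ae$. Take the infimum over $\beta$ there, and let $\delta\to0$. It follows that $h=b_\alpha-yy^*$ satisfies $x^*hx\ge0$ for all $x\in\mathcal Ae$.

Let $h_-$ be the negative part of $h$. The choice $x=h_-y$ gives $-y^*h_-^3y\ge0$, so $h_-y=0$. Then $-h_-^3=h_-hh_-=h_-b_\alpha h_-\ge0$. Hence $h_-=0$, as required. ∎

6\. <u>Proof of Theorem 3</u>.

6.1 Let $E$ be a Dedekind complete vector lattice. Let $\Lambda:\ell^\infty(\Omega)\to E$ be a non-negative linear operator which vanishes on finitely supported functions and has $\Lambda1\ne0$. Give
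$$Y_\Lambda=\{(h,r,s)\in\ell^\infty(\Omega)\times E\times E:\ r+s=\Lambda h\}$$
the product order. (This is modeled on the familiar simplex space of sequences whose limit is the mean of the first two terms.)

The points $(1_F,0,0)$, with $F$ finite, form an upward directed set with upper bounds $(1,\Lambda1,0)$ and $(1,0,\Lambda1)$. An upper bound below both would have $h=1$ and $r=s=0$, which is impossible. So $Y_\Lambda$ is not monotone complete.

Nevertheless it has the multiplier property. Let $(v_0,v_1,v_2)$ be a value function. By Theorem 1, $v_0$ has a supergradient $T_0$ at $0$, in the sense of (2). Then $\Lambda T_0$ is a supergradient of $v_1+v_2$.

For two concave functions defined near $0$ with values in a Dedekind complete vector lattice, every supergradient of the sum is a sum of supergradients. This is the sum rule furnished by the Hahn–Banach–Kantorovich theorem; see [9]. Write accordingly $\Lambda T_0=T_1+T_2$. Then $(T_0,T_1,T_2)$ takes values in $Y_\Lambda$ and satisfies (2).

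The simplest instance has $\Omega=\mathbb N$, $E=\mathbb R$ and $\Lambda$ a limit along a free ultrafilter. This proves the first assertion of (a).

For the second, let $\Omega=\omega_1$. The quotient of $\ell^\infty(\Omega)$ by the countably supported functions is an Archimedean vector lattice. Let $E$ be its Dedekind completion and $\Lambda$ the canonical map. Since $\Lambda$ preserves countable infima, every decreasing sequence with a lower bound in $Y_\Lambda$ has an infimum. With the order-unit norm on $E$, the space $Y_\Lambda$ is a Banach space. Its cone is closed and normal, with interior point $(1,\frac12\Lambda1,\frac12\Lambda1)$.

Finally, if $\Lambda$ is integration against an Ulam measure, then $Y_\Lambda$ is a $\sigma$-space of functions on $\Omega$ with two points added. This proves one direction of (b).

6.2 Suppose there is no Ulam measure, and let $Y$ be a $\sigma$-space of functions with the multiplier property. We show that $Y$ contains the pointwise supremum of every increasing family $(y_\alpha)_{\alpha<\kappa}$ having an upper bound in $Y$. This will make it monotone complete.

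Take a counterexample with $\kappa$ least. Then $\kappa$ is a limit ordinal. We may assume that $y_0=0$ and, by minimality, that $y_\alpha$ is the pointwise supremum of its predecessors at each limit $\alpha<\kappa$. With $d_\beta=y_{\beta+1}-y_\beta$, we have $y_\alpha=\sum_{\beta<\alpha}d_\beta$ pointwise. Induction and minimality also show that
$$\sum_{\beta<\alpha}h(\beta)d_\beta\in Y\qquad(\alpha<\kappa,\ \ 0\le h\in\ell^\infty(\kappa)).\tag{8}$$
By Lemma 5, the family has a minimal upper bound $w\in Y$.

a. Write $\gamma_\beta(h)=\sup h-h(\beta)$. We claim that there is a linear $S:\ell^\infty(\kappa)\to Y$ with
$$Sh\le(\sup h)\,w-\sum_{\beta<\alpha}\gamma_\beta(h)\,d_\beta\quad\text{for all }\alpha<\kappa.\tag{9}$$

Let $I=I(\kappa,\nu)$, where $\nu$ is infinite and at least the number of maps from $\ell^\infty(\kappa)$ to $Y$. Let $N$ consist of the finitely supported families $x=(x_i)_{i\in I}$ in $\ell^\infty(\kappa)$, with norm $\sum\|x_i\|$. Put
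$$Q_\beta(x)=q_\beta\big((\gamma_\beta(x_i))_{i\in I}\big),\qquad c_\beta(x)=\sum_i\gamma_\beta(x_i)-Q_\beta(x),$$
$$P(x)=\Big(\sum_i\sup x_i\Big)w-\sum_{\beta<\kappa}c_\beta(x)\,d_\beta.$$
We have $0\le c_\beta(x)\le2\|x\|$, and $c_\beta(x)=0$ beyond all splitting levels of the support of $x$. Thus $P(x)\in Y$ by (8), and $P(x)\le\|x\|w$.

For families supported in a given finite set, choose $\alpha<\kappa$ beyond its splitting levels. Then
$$P(x)=\Big(\sum_i\sup x_i\Big)(w-y_\alpha)+\sum_{\beta<\alpha}\Big[\sum_ix_i(\beta)+Q_\beta(x)\Big]d_\beta,$$
so $P$ is sublinear. By Lemma 2 it has a linear minorant. By Lemma 4, this minorant restricts to one and the same operator $S$ on all coordinates $i$ in some rich set.

Place $h$ at $n$ of these coordinates within one $\alpha$-class, and $0$ elsewhere. Then $c_\beta=(n-1)\gamma_\beta(h)$ for $\beta<\alpha$, so
$$nSh\le n(\sup h)\,w-(n-1)\sum_{\beta<\alpha}\gamma_\beta(h)\,d_\beta.$$
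Dividing by $n$ and letting $n\to\infty$ proves (9).

b. Applying (9) to $\pm1$ and to $-1_A$, we find
$$S1=w,\qquad S1_A\ge\sum_{\beta\in A}d_\beta\quad(A\subset\kappa),\tag{10}$$
the inequality being pointwise.

Let $(A_n)$ be a countable partition of $\kappa$. The function $\sum_nS1_{A_n}$ belongs to $Y$ and is at most $w$. By (10) it dominates every $y_\alpha$, so it equals $w$ by minimality. For the same reason $d_\beta+S1_{\kappa\setminus\{\beta\}}=w$, that is, $S1_{\{\beta\}}=d_\beta$.

Consequently, at each point $\xi$ of the domain of the functions in $Y$, the set function
$$A\longmapsto(S1_A)(\xi)-\sum_{\beta\in A}d_\beta(\xi)$$
is a finite, non-negative, countably additive measure on all subsets of $\kappa$, and it vanishes on points. Since there is no Ulam measure, it is zero. Taking $A=\kappa$ shows that $w$ is the pointwise supremum of the $y_\alpha$. This contradicts the choice of the family and proves Theorem 3. ∎
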